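# Optimal cellwise breakdown points for matrix affine equivariant estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix minimum covariance determinant (MMCD) estimators for $p\times q$ observations are matrix affine equivariant and resist almost 50% of outlying observations. However, they break down when a fraction of about $1/(2pq)$ of the cells is corrupted. We determine how far this can be improved while keeping the equivariance. Fix $p\ge q\ge2$, let the outliers be adversarial, and require a measurable estimator to resist them at almost every clean sample. As the sample size grows, the optimal cellwise breakdown point tends to $1/(p+q)$ for the mean. For the covariance it tends to $1/(p+1)$ if $p>q$, and to $(p-1)/p^2$ if $p=q$. The covariance can therefore resist more contamination than the mean, unless $p=q=2$. For $p>q$, each optimum is attained by a suitably tuned modification of the MMCD that trims cells of the whitened observations. This modification is consistent, up to a scale factor, at matrix elliptical densities. For tensors with longest side $p$, the asymptotic optimum for the covariance lies between $1/(p+3)$ and $1/(p+1)$, whatever the number of modes. The estimators are defined by global optimization, and no efficient algorithm is claimed.

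**Keywords:** Matrix-variate distributions · Kronecker covariance · Cellwise outliers · Breakdown point · Equivariance

## 1 Introduction

Images and repeated multivariate measurements give samples $\mathfrak X=(X_1,\dots,X_n)$ of $p\times q$ matrices. After transposing if necessary, we assume throughout that $p\ge q\ge2$. The matrix normal and matrix elliptical models describe such data by a mean $M$ and a covariance $\Sigma=\Sigma^{\rm col}\otimes\Sigma^{\rm row}$. These models are preserved by the transformations
$$g(X)=AXB'+C,\qquad A,B\text{ invertible}.\tag{1}$$
We identify $\mathbb R^{p\times q}$ with $\mathbb R^D$, where $D=pq$, and write $G=B\otimes A$ for the linear part of $g$. Estimators are *matrix affine equivariant* if applying $g$ to the data turns $(\hat M,\hat\Sigma)$ into $(g(\hat M),G\hat\Sigma G')$.

Mayrhofer, Radojičić and Filzmoser (2024) extended the MCD of Rousseeuw (1985) to this setting. Their MMCD estimators trim whole observations. Because (1) is a smaller group than the affine group of $\mathbb R^D$, they escape the breakdown bound of Davies (1987). For fixed $p$ and $q$ this gain vanishes as $n\to\infty$, since both breakdown points tend to $1/2$. The authors suggest a cellwise robust version as future work.

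Under the cellwise contamination of Alqallaf et al. (2009), individual entries are corrupted, possibly in every observation. Raymaekers and Rousseeuw (2023) proved that affine equivariant estimators in $\mathbb R^D$ have a cellwise breakdown point of at most about $1/D$. Their argument moves all observations onto a hyperplane. Applied to each column of matrix data, it gives an upper bound of about $1/p$. Cellwise methods such as the cellMCD (Raymaekers and Rousseeuw, 2024) give up affine equivariance. Hubert et al. (2026) review this work, including methods for tensors. We are not aware of a published sharp value under matrix affine equivariance.

We find these values for measurable estimators that must stay bounded at almost every clean sample. The limits for fixed $p,q$ and $n\to\infty$ are as follows.

| Cellwise breakdown point | Mean | Covariance, $p>q$ | Covariance, $p=q$ |
|---|---|---|---|
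| MMCD, at most | $1/(2pq)$ | $1/(2pq)$ | $1/(2p^2)$ |
| Equivariant optimum | $1/(p+q)$ | $1/(p+1)$ | $(p-1)/p^2$ |

Near these thresholds, no observation needs to be clean. For $p>q$ we also determine the finite-sample optimum for the covariance to within $1/n$, and the asymptotic trade-off between casewise and cellwise robustness.

Several ingredients come from earlier work. The upper bounds use the classical idea of producing equivalent corrupted samples (Lopuhaä and Rousseeuw, 1991; Davies and Gather, 2005), and the first of them refines the hyperplane argument above. Our main estimator uses cell weights as the cellMCD does, but places them in a data-driven coordinate system, in the spirit of Chakraborty and Chaudhuri (1996). The dimension count behind its analysis resembles the one for rigid matrices in Valiant (1977).

Section 2 defines the estimators and Section 3 gives their properties. Section 4 establishes the optimal breakdown points. Section 5 evaluates them for three data formats, and Section 6 concludes. All proofs are in the appendices.

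## 2 The whitened-cell MMCD estimators

Write $M=g^{-1}(0)$, $\Sigma^{\rm row}=(A'A)^{-1}$ and $\Sigma^{\rm col}=(B'B)^{-1}$. Then $g(X_i)$ is a whitened observation, and its squared Frobenius norm is the squared matrix Mahalanobis distance. We attach a weight to each of its cells and consider
$$Q(g,w)=\frac1h\sum_{i=1}^n\sum_{j=1}^p\sum_{l=1}^q w_{ijl}\,g(X_i)_{jl}^2-\ln\det(G'G),\tag{2}$$
where $w_{ijl}\in\{0,1\}$ and $\sum_i w_{ijl}=h$ for every $(j,l)$.

If the weights depend only on $i$, minimizing (2) maximizes the trimmed matrix normal likelihood and yields the raw MMCD. We drop that restriction.

**Definition 1.** Let $n/2\le h\le n$. The *whitened-cell MMCD* (WMMCD) estimators are $\hat M=g^{-1}(0)$ and $\hat\Sigma=(G'G)^{-1}$, where $(g,w)$ is any global minimizer of (2).

For fixed $A$ and $B$, the problem splits into $pq$ univariate MCD problems. The objective depends on the orientation of the whitened coordinates, and this orientation is optimized too.

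## 3 Properties of the WMMCD estimators

**Matrix affine equivariance.** If the data are transformed by $g_0$, replacing $g$ by $g\circ g_0^{-1}$ changes (2) by a constant. The set of WMMCD solutions is therefore equivariant.

In general, we let an estimator assign a set of solutions to each sample, and equivariance refers to this set. Single-valued estimators are a special case. We always assume that the set of pairs (sample, solution) is Borel. For the WMMCD it is $\sigma$-compact, because $Q$ is continuous.

**Breakdown point.** Let $\mathcal U_{k,m}(\mathfrak X)$ contain all samples obtained from $\mathfrak X$ by replacing at most $k$ whole observations and, among the others, at most $m$ entries at each cell position. The replacements are arbitrary and may depend on $\mathfrak X$.

**Definition 2.** An estimator *withstands* $(k,m)$ if, for Lebesgue-almost every $\mathfrak X$, every sample in $\mathcal U_{k,m}(\mathfrak X)$ has a solution and all these solutions lie in one compact set. For a covariance estimator, this means that the eigenvalues of $\hat\Sigma$ stay away from $0$ and $\infty$.

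The *cellwise breakdown point* is the smallest $m/n$ such that $(0,m)$ is not withstood. The *casewise breakdown point* is the smallest $k/n$ such that $(k,0)$ is not withstood.

Cells are counted as in Raymaekers and Rousseeuw (2023). The almost-everywhere requirement corresponds to sampling from a continuous distribution, as in Mayrhofer et al. (2024).

**Proposition 1.** The MMCD location and covariance estimators have cellwise breakdown point at most $\lceil (n-h+1)/(pq)\rceil/n$. The same holds after reweighting with binary weights that retain the $h$-subset.

To state the result for the WMMCD, put
$$r=\min(q,p-1),\qquad \rho=\frac{pq}{r},\qquad \delta=p+\frac{q-1}{r}.$$

**Theorem 1.** The WMMCD covariance estimator withstands $(k,m)$ if
$$k+m\le n-h\qquad\text{and}\qquad k+\rho m+\delta<h.\tag{3}$$
If in addition $k+pm+q(n-h)<n$, the WMMCD location estimator also withstands $(k,m)$.

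For $p>q$, the second condition in (3) reads $k+pm\le h-p-1$. A proof is given in Appendix B.

**Consistency and bias.** The next result shows that the estimators have the right target, and that the bound on the covariance does not deteriorate with $n$.

**Theorem 2.** Let $X_1,X_2,\dots$ be i.i.d. with a density, and let $h/n\to\alpha\in[1/2,1)$.

(a) If the distribution is matrix elliptical with parameters $M$ and $\Sigma$, then $\hat M\to M$ and $c(\alpha)\hat\Sigma\to\Sigma$ almost surely. Here $c(\alpha)$ is the univariate MCD consistency factor for one cell of the standardized distribution.

(b) Suppose $k/n\to\eta$ and $m/n\to\epsilon$, with $\eta+\epsilon<1-\alpha$ and $\eta+\rho\epsilon<\alpha$. Then there is a nonrandom compact set of positive definite matrices that, almost surely for all large $n$, contains every solution $\hat\Sigma$ for every sample in $\mathcal U_{k,m}(\mathfrak X)$.

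Part (a) needs neither moments nor a monotone density generator.

## 4 Limits of matrix affine equivariance

**Upper bounds.** Three different contamination patterns limit all equivariant estimators.

**Theorem 3.** The following hold for every matrix affine equivariant estimator.

(a) If a covariance estimator withstands both $(k,m)$ and $(k^*,m^*)$, then $k+k^*+pm+m^*<n$.

(b) If $p=q$ and a covariance estimator withstands $(k,m)$, then $p^2m<(p-1)(n-2k)$.

(c) If a location estimator withstands $(k,m)$, then $2k+(p+q)m<n$.

The pattern in (a) makes column sums nearly zero. The pattern in (b) only makes them nearly equal, which takes $p-1$ cells per observation instead of $p$. The pattern in (c) shifts at most one cell per observation, always in the first row or the first column.

**Square matrices and tensors.** For $p=q$, Theorem 1 gives an asymptotic cellwise breakdown point of at least $(p-1)/(p^2+p-1)$, slightly below the bound in (b). A second, more abstract estimator closes this gap.

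It also applies to arrays with sides $p=p_1\ge p_2\ge\dots\ge p_\ell\ge2$, where $\ell\ge2$. In that setting $D=\prod_jp_j$, the linear part $G$ is a Kronecker product of $\ell$ invertible matrices, and $\Sigma$ has $\ell$ factors.

**Theorem 4.** Let $d=D+\sum_jp_j^2$ and
$$\gamma=\begin{cases}(p-1)/p^2&\text{for }p\times p\text{ matrices},\\ 1/(p+1)&\text{if }p_2\le p-2,\\ 1/(p+3)&\text{otherwise}.\end{cases}$$
If $m<\gamma(n-2k-2d)$, some equivariant covariance estimator withstands $(k,m)$. For matrices, if in addition $2k+(p+q)m<n$, so does some equivariant location estimator.

**Optimal breakdown points.** Let $\varepsilon_n^{\rm loc}$ and $\varepsilon_n^{\rm cov}$ be the largest cellwise breakdown points of equivariant location and covariance estimators.

**Theorem 5.** Fix the format of the observations.

(a) If $p>q$, then for every $n$,
$$\Big\lfloor\frac n{p+1}\Big\rfloor\le n\,\varepsilon_n^{\rm cov}\le\Big\lceil\frac n{p+1}\Big\rceil .$$

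(b) If $p=q$, then $\varepsilon_n^{\rm cov}\to(p-1)/p^2$.

(c) For all $p\ge q\ge2$, $\varepsilon_n^{\rm loc}\to1/(p+q)$. Unless $p=q=2$, we have $n\,\varepsilon_n^{\rm loc}=\lceil n/(p+q)\rceil$ for all large $n$. For $p>q$, this equality holds whenever $\lceil n/(p+q)\rceil\le\lfloor n/(p+1)\rfloor$.

(d) For tensors, all limit points of $\varepsilon_n^{\rm cov}$ lie in $[1/(p+3),\,1/(p+1)]$, and the limit is $1/(p+1)$ if $p_2\le p-2$. In contrast,
$$\limsup_n\varepsilon_n^{\rm loc}\le\frac1{2+\sum_j(p_j-1)}.$$

For $2\times\dots\times2$ arrays, for instance, an equivariant covariance estimator can asymptotically resist any fraction below 20% of outlying cells, however many modes there are. No equivariant location estimator can exceed $1/(\ell+2)$.

For nonsquare matrices, the WMMCD family nearly matches every competitor at all mixtures of casewise and cellwise contamination simultaneously.

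**Corollary 1.** Let $p>q$, and let $T$ be an equivariant covariance estimator that withstands $(0,0)$. There is a single $h$ with the following property. Whenever $T$ withstands $(k,m)$, the WMMCD covariance estimator withstands $(k,m-1)$ if $m\ge1$, and $(k-p,m)$ if $k\ge p$.

Theorems 1 and 3(a) also give the asymptotic trade-off for $p>q$. A casewise breakdown point of at least $b\in[1/(p+1),1/2]$ limits the cellwise breakdown point of the covariance to $(1-b)/p$. The WMMCD with $h/n\to1-b$ attains both values. In particular, a casewise value of $1/2$ is compatible with a cellwise value of $1/(2p)$, which is $q$ times the bound for the MMCD.

## 5 Examples

The table evaluates the results for the three data formats analyzed by Mayrhofer et al. (2024). Its entries are $n$ times the cellwise breakdown point. They follow from the theorems and do not use the data values. The MMCD column uses the subset size of that paper.

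| Format | $n$ | $p\times q$ | MMCD, at most | Optimum, mean | Optimum, covariance |
|---|---|---|---|---|---|
| Glacier weather | 127 | $12\times5$ | 2 | 8 | 9 or 10 |
| DARWIN, healthy group | 85 | $25\times15$ | 1 | 3 | 3 or 4 |
| Video | 633 | $160\times128$ | 1 | 3 | 3 or 4 |

In the video format, 316 corrupted pixel values suffice to break the MMCD. The WMMCD with $h=631$ withstands two corrupted values at every pixel position, or 40,960 values in total.

## 6 Summary and conclusions

Matrix affine equivariance permits a cellwise breakdown point of order $1/\max(p,q)$, and we have found the exact asymptotic constants. For nonsquare matrices they are reached by moving the MMCD weights from the observations to their whitened cells. Square matrices have a slightly lower limit for the covariance. The mean has a lower limit than the covariance, except for $2\times2$ matrices.

The guarantees for the WMMCD concern global minimizers of a nonconvex problem, and the estimator of Theorem 4 serves only to prove attainability. Efficient computation remains open. So do the exact constants for tensors with three or more modes, for the mean in general and for the covariance when $p_2\ge p-1$.

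## A Preliminaries

Observations and samples carry the Euclidean norm, and linear maps carry the operator norm. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. For a set $S$ of cells, $\mathbb R^S$ denotes the arrays supported on $S$.

We use four facts about semialgebraic sets (van den Dries, 1998, Chapters 4 and 6):

- Projections are semialgebraic and do not increase dimension.
- Closures are semialgebraic and have the same dimension.
- A set whose fibers over a base $\Theta$ have dimension at most $e$ has dimension at most $\dim\Theta+e$.
- A semialgebraic family of nonempty sets has a semialgebraic selection.

The first three give the following lemma.

**Lemma 1.** Let $(L_\theta)_{\theta\in\Theta}$ be a semialgebraic family of affine subspaces of the sample space, each of codimension greater than $\dim\Theta$. Then the closure of $\bigcup_\theta L_\theta$ is a semialgebraic null set.

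We also need a standard row selection bound.

**Lemma 2.** Let $A$ be a $p\times p$ matrix and $1\le a\le p$. Some $a$ rows of $A$ form a matrix $A_0$ with $\sigma_a(A_0)\ge2^{-p}\sigma_a(A)$.

*Proof.* Let $U$ contain the first $a$ left singular vectors, so that $AA'\succeq\sigma_a(A)^2UU'$. By the Cauchy–Binet formula, some $a\times a$ submatrix $U_0$ of $U$ has $\det(U_0)^2\ge2^{-p}$. Its singular values are at most one, so the smallest is at least $|\det U_0|$. Take the corresponding rows of $A$. ∎

## B Proofs of Section 3

### Proof of Proposition 1

For $i=1,\dots,n-h+1$, add $it$ to one cell of $X_i$, cycling through the cell positions. Call the result $\mathfrak Y$. Each position is used at most $\lceil(n-h+1)/(pq)\rceil$ times.

Every subset $H$ of size at least $h$ contains an altered observation, so its mean and its diameter diverge as $t\to\infty$. The likelihood equations make the squared Mahalanobis distances over $H$ sum to $|H|pq$. Hence
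$$\|\hat\Sigma_H\|\ge\frac1{|H|pq}\sum_{i\in H}\|Y_i-\hat M_H\|^2\to\infty.\qquad∎$$

### Proof of Theorem 1

*Step 1: the exceptional samples.* Fix integers $a,b\ge1$ with $a+b=r+1$. Then $ab\ge r$.

Let $\Theta$ consist of the triples $(U,V,c)$ in which $U\in\mathbb R^{a\times p}$ and $V\in\mathbb R^{b\times q}$ have linearly independent unit rows and $c\in\mathbb R^{a\times b}$. We have
$$\frac{\dim\Theta}{ab}=\frac{p-1}b+\frac{q-1}a+1\le\delta.$$
Indeed, the middle expression is convex along $a+b=r+1$. Its endpoint values are $\delta$ and $q+(p-1)/r\le\delta$.

Consider sets $S_i$ of cells of a $p\times q$ matrix and sets $I_i$ of cells of an $a\times b$ matrix such that
$$\sum_{i=1}^n(|I_i|-|S_i|)>ab\,\delta.\tag{4}$$
Let $L_\theta$ be the set of samples for which there are $E_i\in\mathbb R^{S_i}$ with
$$U(X_i+E_i)V'+c=0\quad\text{on }I_i,\qquad i=1,\dots,n.$$
The map $X\mapsto UXV'$ is surjective. Thus $L_\theta$ is an affine subspace whose codimension is at least the left side of (4).

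Apply Lemma 1 to each of the finitely many choices of $a,b,(S_i),(I_i)$. This gives a nonempty closed null set $\mathcal N$ containing all the $L_\theta$. Fix $\mathfrak X\notin\mathcal N$, and let $\Delta>0$ be its distance from $\mathcal N$.

*Step 2: a bound on singular values.* Let $\mathfrak Y\in\mathcal U_{k,m}(\mathfrak X)$. Take any $(g,w)$ and put
$$s^2=\frac1h\sum_{i,j,l}w_{ijl}\,g(Y_i)_{jl}^2 .$$
We claim that, with $K=2^{p+q}\sqrt h/\Delta$,
$$\sigma_a(A)\,\sigma_b(B)\le Ks\qquad\text{whenever }a+b=r+1.\tag{5}$$

By Lemma 2, select $a$ rows $A_0$ of $A$ and $b$ rows $B_0$ of $B$. They determine an $a\times b$ block of $g(Y_i)$. Let $I_i$ be the cells of this block with weight one, and let $S_i$ be the altered cells of $X_i$. For wholly replaced observations, put $I_i=S_i=\emptyset$. Since $pq=r\rho\le ab\rho$,
$$\sum_i(|I_i|-|S_i|)\ge ab(h-k)-pqm\ge ab(h-k-\rho m).\tag{6}$$
So (4) follows from (3).

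The map $X\mapsto A_0XB_0'$ is surjective with least singular value $\sigma=\sigma_a(A_0)\sigma_b(B_0)$. Hence there are matrices $F_i$ with $g(Y_i+F_i)=0$ on $I_i$ and $\sum_i\|F_i\|^2\le hs^2/\sigma^2$. Normalizing the rows of $A_0$ and $B_0$ shows that $(X_i+F_i)_i$ lies in some $L_\theta$. Therefore $\Delta\le\sqrt h\,s/\sigma$, which proves (5). In particular, $s>0$.

*Step 3: the determinant.* Write $\beta_b=\sigma_b(B)$ and $\chi=\beta_1/\beta_q\ge1$. By (5), we have $\sigma_a(A)\le Ks/\beta_{r+1-a}$ for $a\le r$. For $a>r$ we have $\sigma_a(A)\le\sigma_r(A)\le Ks/\beta_1$. Since $|\det G|=|\det A|^q|\det B|^p$,
$$\frac{|\det G|}{(Ks)^D}\le\frac{(\beta_1\cdots\beta_q)^p}{(\beta_1\cdots\beta_r)^q\,\beta_1^{q(p-r)}}.$$
The right side equals $\prod_b(\beta_b/\beta_1)^{p-q}$ if $p>q$, and $\chi^{-p}$ if $p=q$. In both cases it is at most $1/\chi$. Combining this with (5) for $a=1$, we obtain
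$$Q(g,w)\ge s^2-2D\ln(Ks)+2\ln\chi,\qquad\|G\|\le Ks\chi.\tag{7}$$

*Step 4: the covariance.* Each cell position has at least $n-k-m\ge h$ unaltered entries. The identity map, with weights on such entries, gives $Q\le Q_0:=\|\mathfrak X\|^2/h$.

On the set $\{Q\le Q_0\}$, the inequalities (7) bound first $s$ and $\chi$, and then $\|G\|$. Moreover $\ln\det(G'G)\ge-Q_0$, so $\|G^{-1}\|$ is bounded too. None of these bounds depends on $\mathfrak Y$.

For fixed $\mathfrak Y$, the bounds on $G$ and $s$ also bound $C$. The set $\{Q\le Q_0\}$ is thus compact, and a minimizer exists. This proves the claim for $\hat\Sigma$.

*Step 5: the location.* Rescale $(A,B)$ so that $\|B\|=1$. Then $A$, $A^{-1}$ and $B^{-1}$ are bounded. For every $i$,
$$A\hat M=AY_i-g(Y_i)(B')^{-1}.\tag{8}$$
Entry $(j,l)$ of the right side involves only column $l$ of $Y_i$ and row $j$ of $g(Y_i)$.

That column is altered for at most $k+pm$ indices $i$. That row contains a zero weight for at most $q(n-h)$ indices. By assumption, some $i$ avoids both. For this $i$, the column has norm at most $\|\mathfrak X\|$ and the row has norm at most $\sqrt h\,s$. Hence $A\hat M$ is bounded, and so is $\hat M$. ∎

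### Proof of Theorem 2

Slabs between parallel hyperplanes form a Vapnik–Chervonenkis class. Their empirical probabilities therefore converge uniformly, almost surely.

(a) Solutions exist almost surely for large $n$, by Theorem 1 with $k=m=0$. By equivariance, assume $M=0$ and $\Sigma=I$.

Every unit projection of $X_1$ has the law of $\xi=\|X_1\|\zeta$, where $\zeta$ is independent of $\|X_1\|$ and has density proportional to $(1-x^2)_+^{(D-3)/2}$. Since $D\ge4$, the density of $\xi$ is even, nonincreasing in $|x|$, and strictly decreasing where it is positive. The quantile function $R_\mu$ of $|\xi-\mu|$ therefore satisfies $R_\mu>R_0$ on $(0,1)$ for $\mu\ne0$. It follows that the continuous function
$$v(\mu)=\frac1\alpha\int_0^\alpha R_\mu(z)^2\,dz$$
has its unique minimum at $0$. The consistency factor is $c(\alpha)=1/v(0)$.

For a unit vector $u$, let $v_n(u,\mu)$ be the mean of the $h$ smallest values of $(\langle u,X_i\rangle-\mu)^2$. Uniform convergence over slabs and $\alpha<1$ give $v_n(u,\mu)\to v(\mu)$, uniformly in $u$ and in bounded $\mu$.

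For a suitable constant $R$, eventually all but $h/2$ observations have norm at most $R$. Then $v_n(u,\mu)\ge(|\mu|-R)^2/2$ for $|\mu|>R$. Hence $\min_\mu v_n(u,\mu)\to v(0)$ and the minimizers tend to $0$, both uniformly in $u$.

Minimizing (2) over $C$ and $w$ now gives
$$(1+o(1))\,v(0)\operatorname{tr}(G'G)-\ln\det(G'G),$$
where the $o(1)$ term is uniform in $G$. Compare a minimizer with $G=v(0)^{-1/2}I$. The eigenvalues $\lambda_j$ of $v(0)G'G$ then satisfy
$$\sum_{j=1}^D\big((1-o(1))\lambda_j-\ln\lambda_j\big)\le D+o(1).$$
Thus every $\lambda_j\to1$, which means $c(\alpha)\hat\Sigma\to I$. Up to sign, each entry of $C$ is a row norm of $G$ times a minimizing $\mu$. So $C\to0$ and $\hat M\to0$.

(b) By Steps 3 and 4 above, it suffices to make $Q_0$ and the constant in (5) nonrandom and independent of $n$.

Choose $R$ with $P(\|X_1\|>R)<1-\alpha-\eta-\epsilon$. Eventually each position has $h$ unaltered entries of size at most $R$, so we may take $Q_0=DR^2$.

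Fix $\tau>0$ with $2\tau<\alpha-\eta-\rho\epsilon$. Each summand in (6) is at most $ab$, so eventually at least $2\tau n$ indices have $|I_i|>|S_i|$. By Markov's inequality, at least $\tau n$ of them also satisfy $\sum_{j,l}w_{ijl}g(Y_i)_{jl}^2\le s^2/\tau$. At least $\tau4^{-D}n$ of those share one pair $(I_i,S_i)=(I,S)$.

Since $|I|>|S|$, there is a unit array $\psi$ supported on $I$ with $G'\psi=0$ on $S$. For the indices just selected,
$$|\langle\psi,g(X_i)\rangle|=|\langle\psi,g(Y_i)\rangle|\le s/\sqrt\tau .$$
Also $\|G'\psi\|\ge\sigma$. So these $X_i$ lie within distance $s/(\sigma\sqrt\tau)$ of a hyperplane.

Because $X_1$ has a density, there is $\omega>0$ such that every slab of half-width $\omega$ has probability below $\tau4^{-D}/2$. Uniform convergence eventually forces $s/(\sigma\sqrt\tau)>\omega$. This is (5) with $K=2^{p+q}/(\omega\sqrt\tau)$. ∎

## C Proofs of Section 4

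**Lemma 3.** Let $L_t$ and $L_t^*$ be linear maps of the sample space that converge to invertible maps as $t\to\infty$. Let $g_t$ be transformations with $\|G_t\|\to\infty$. Suppose that for every $t$ and every sample $\mathfrak Z$ there is a sample $\mathfrak Y$ with
$$\mathfrak Y\in\mathcal U_{k,m}(L_t\mathfrak Z),\qquad g_t\mathfrak Y\in\mathcal U_{k^*,m^*}(L_t^*\mathfrak Z).$$
Then no equivariant covariance estimator withstands both $(k,m)$ and $(k^*,m^*)$.

*Proof.* Suppose that one does. Let $\beta(\mathfrak X)$ be the supremum of $\max(\|\hat\Sigma\|,\|\hat\Sigma^{-1}\|)$ over all solutions on $\mathcal U_{k,m}(\mathfrak X)$, and set $\beta=\infty$ on the exceptional null set. Define $\beta^*$ in the same way for $(k^*,m^*)$. Up to a null set, $\{\beta>K\}$ is the projection of a Borel set, so it is Lebesgue measurable.

Let $\mathfrak Z$ be standard Gaussian. The laws of $L_t\mathfrak Z$ and $L_t^*\mathfrak Z$ converge in total variation to laws with densities. Hence there is a $K$ such that, for all large $t$, the events $\beta(L_t\mathfrak Z)\le K$ and $\beta^*(L_t^*\mathfrak Z)\le K$ each have probability above $1/2$.

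Choose $\mathfrak Z$ in both events, and take a solution $\hat\Sigma$ for the corresponding $\mathfrak Y$. Then $\hat\Sigma\succeq I/K$, and equivariance gives $G_t\hat\Sigma G_t'\preceq KI$. Thus $\|G_t\|\le K$, a contradiction. ∎

### Proof of Theorem 3

Write $\mathfrak X=L_t\mathfrak Z$ and $\mathfrak X^*=L_t^*\mathfrak Z$.

(a) Suppose $k+k^*+pm+m^*\ge n$. Let $g_t(X)=A_tX$, where
$$A_tx=\big(t(x_1+\dots+x_p),\,x_2,\dots,x_p\big)'.$$
Take $\mathfrak X=\mathfrak Z$ and split the observations into the following groups.

- For at most $k$ indices, put $Y_i=A_t^{-1}X_i$ and $X_i^*=X_i$.
- For at most $k^*+m^*$ indices, put $Y_i=X_i^*=X_i$. Only in this group does $g_t(Y_i)$ differ from $X_i^*$.
- For each $j=1,\dots,p$, take at most $m$ indices. Form $Y_i$ by replacing $x_j$ with $x_j/t-\sum_{u\ne j}x_u$ in every column $x$ of $X_i$. Put $X_i^*=A_tY_i$.

In the last groups, $j=1$ gives $X_i^*=X_i$. For $j>1$, the limit of a column of $X_i^*$ has $x_j$ in position $1$ and $-\sum_{u\ne j}x_u$ in position $j$, and it agrees with $x$ elsewhere. This determines $x$. So $L_t^*$ has an invertible limit, and Lemma 3 applies.

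(b) Suppose $p^2m\ge(p-1)(n-2k)$. Let $P=\mathbf 1\mathbf 1'/p$, $P_\perp=I-P$, $A_t=tP+P_\perp$ and $g_t(X)=A_tXA_t^{-1}$. Then $\|G_t\|=t$ for $t\ge1$.

For at most $2k$ indices, put $X_i=X_i^*=Z_i$. Take $Y_i=g_t^{-1}(Z_i)$ for at most $k$ of them, and $Y_i=Z_i$ for at most $k$ others.

List the cells row by row, repeating the list cyclically. Give each remaining index the next $p-1$ cells as its set $S_i$. No position is used more than $m$ times, and the cells of each $S_i$ lie in distinct columns.

The equation $PEP_\perp=0$ says that all column sums of $E$ are equal. For $E\in\mathbb R^{S_i}$ one column is zero, so this forces $E=0$. The space $\{PZP_\perp\}$ has dimension $p-1$. Hence, for each $Z$, there is a unique $E_i(Z)\in\mathbb R^{S_i}$ with $PE_i(Z)P_\perp=PZP_\perp$, and it is linear in $Z$.

Put $Y_i=Z_i-(1-t^{-1})PZ_iP_\perp$. Then
$$g_t(Y_i)=Z_i-(1-t^{-1})P_\perp Z_iP.$$
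Define
$$X_i=Y_i+E_i(Z_i),\qquad X_i^*=g_t(Y_i)+E_i(Z_i')'.$$
Thus $Y_i$ differs from $X_i$ only on $S_i$, and $g_t(Y_i)$ differs from $X_i^*$ only on the transpose of $S_i$.

In the limit, $X_i=Z_i-PZ_iP_\perp+E_i(Z_i)$, so $PX_iP_\perp=PZ_iP_\perp$. If this limit vanishes, then $PZ_iP_\perp=0$, hence $E_i(Z_i)=0$, hence $Z_i=0$. The limit of $L_t$ is therefore invertible. By transposition, so is the limit of $L_t^*$. Lemma 3 applies with $(k^*,m^*)=(k,m)$.

(c) Suppose $2k+(p+q)m\ge n$. Let both $A$ and $B$ fix $e_1$ and send $e_j$ to $e_j+e_1$ for $j>1$. Let $E_0$ be the indicator matrix of cell $(1,1)$. Let $E_1,\dots,E_{p+q-2}$ be the indicators of the other cells in the first row and column. Then $GE_0=E_0$ and $GE_u=E_u+E_0$ for $u\ge1$.

Put $g_t(X)=GX-tE_0$ and $X_i^*=GX_i$. Split the observations as follows.

| Group size, at most | $Y_i$ | $g_t(Y_i)$ |
|---|---|---|
| $k+m$ | $X_i+tE_0$ | $X_i^*$ |
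| $k+m$ | $X_i$ | $X_i^*-tE_0$ |
| $m$, for each $u\ge1$ | $X_i+tE_u$ | $X_i^*+tE_u$ |

Then $\mathfrak Y\in\mathcal U_{k,m}(\mathfrak X)$ and $g_t\mathfrak Y\in\mathcal U_{k,m}(\mathfrak X^*)$. If the estimator withstands $(k,m)$, then for almost every $\mathfrak X$ neither $\mathfrak X$ nor $\mathfrak X^*$ is exceptional. Both $\hat M$ and $G\hat M-tE_0$ would then stay bounded as $t\to\infty$, which is impossible. ∎

**Remark 1.** The proof of (a) applies to tensors, with the fibers of the longest mode in place of the columns. The proof of (c) applies with the same shear in every mode, using the cells that differ from $(1,\dots,1)$ in exactly one index. This replaces $p+q$ by $2+\sum_j(p_j-1)$.

### Proof of Theorem 4

*Step 1: functionals unaffected by contamination.* For sets of cells $S$ and $S^*$, define
$$W(G,S,S^*)=\{\psi:\ \psi=0\text{ on }S^*,\ \ G'\psi=0\text{ on }S\}.$$
If $Y=X$ outside $S$ and $g(Y)=X^*$ outside $S^*$, then
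$$\langle\psi,g(X)\rangle=\langle\psi,g(Y)\rangle=\langle\psi,X^*\rangle\qquad\text{for }\psi\in W(G,S,S^*).\tag{9}$$
Let $e(G,S,S^*)$ be the maximum of $\|G'\psi\|$ over the unit ball of this space. Whenever the space is nonzero, select a unit maximizer $\psi(G,S,S^*)$ semialgebraically.

Fix a set $J$ of $d+1$ indices and patterns $(S_i,S_i^*)_{i\in J}$. For each $g$ at which all the maximizers are defined, the equations
$$\langle\psi(G,S_i,S_i^*),g(X_i)\rangle=0,\qquad i\in J,$$
define an affine subspace $L_g$ of codimension $d+1$. The transformations $g$ have at most $d$ parameters. By Lemma 1, there is a closed semialgebraic null set $\mathcal N^*$ that contains the zero sample and all the $L_g$, for all $J$ and all patterns.

Now let $\mathfrak X\notin\mathcal N^*$, $\mathfrak Y\in\mathcal U_{k,m}(\mathfrak X)$ and $g\mathfrak Y\in\mathcal U_{k,m}(\mathfrak X^*)$. Let $S_i$ and $S_i^*$ be the altered cells in these two relations. Among the indices that are wholly replaced in neither relation, all but at most $d$ satisfy
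$$e(G,S_i,S_i^*)\le\frac{\|\mathfrak X^*\|}{\operatorname{dist}(\mathfrak X,\mathcal N^*)}.\tag{10}$$
Indeed, suppose that $d+1$ violating indices form a set $J$. By (9),
$$\operatorname{dist}(\mathfrak X,L_g)\le\frac{\|\mathfrak X^*\|}{\min_{i\in J}e(G,S_i,S_i^*)}<\operatorname{dist}(\mathfrak X,\mathcal N^*),$$
which contradicts $L_g\subset\mathcal N^*$.

*Step 2: the estimator.* Put $\kappa(\mathfrak X)=\|\mathfrak X\|+1/\operatorname{dist}(\mathfrak X,\mathcal N^*)\in[2,\infty]$. Given $\mathfrak Y$, consider all pairs $(g,\mathfrak X^*)$ with $g\mathfrak Y\in\mathcal U_{k,m}(\mathfrak X^*)$. Keep those for which $\kappa(\mathfrak X^*)$ is less than twice its infimum over such pairs. The solutions are $(g^{-1}(0),(G'G)^{-1})$ for the retained pairs. This estimator is equivariant and has a semialgebraic graph.

Fix $\mathfrak X\notin\mathcal N^*$ and let $\mathfrak Y\in\mathcal U_{k,m}(\mathfrak X)$. The pair $(\mathrm{id},\mathfrak X)$ is a candidate. Hence solutions exist, and they satisfy $\kappa(\mathfrak X^*)<2\kappa(\mathfrak X)$.

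Apply (10) to both $g$ and $g^{-1}$, noting that $W(G^{-1},S^*,S)=G'W(G,S,S^*)$. With $K=2\kappa(\mathfrak X)^2$, we obtain a set $N$ of at least $n_0=n-2k-2d$ indices, none wholly replaced, such that
$$K^{-1}\|\psi\|\le\|G'\psi\|\le K\|\psi\|\qquad\text{for }\psi\in W(G,S_i,S_i^*),\ i\in N.\tag{11}$$

Suppose that $\max(\|G\|,\|G^{-1}\|)\to\infty$ along a sequence of corrupted samples and solutions. We show that $m\ge\gamma n_0$, contrary to the assumption.

Pass to a subsequence on which $N$ and all patterns are constant. We may also assume that every product of one singular value from each factor of $G$ converges in $[0,\infty]$, as does every ratio of two singular values of the same factor. The products are the singular values of $G$. Let $\nu_+$ of them tend to $\infty$ and $\nu_-$ to $0$, and call the others *neutral*. Put $\pi=\max(\nu_+,\nu_-)/D$.

*Step 3: the cost of diverging singular values.* Suppose $\nu_+>0$ and apply Lemma 2 to $G$. Along a subsequence, there is a fixed set $I$ of $\nu_+$ cells such that $\|G'\psi\|/\|\psi\|\to\infty$ uniformly over nonzero $\psi\in\mathbb R^I$.

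By (11), eventually $\mathbb R^I\cap W(G,S_i,S_i^*)=\{0\}$ for $i\in N$. Counting linear equations gives
$$|S_i|+|S_i^*\cap I|\ge\nu_+.$$
Summing over $N$ yields $m(D+\nu_+)\ge n_0\nu_+$. The same argument for $G^{-1}$ applies to $\nu_-$. Therefore
$$\frac m{n_0}\ge\frac\pi{1+\pi}.\tag{12}$$

*Step 4: the number of diverging singular values.* Call a mode *active* if the condition number of its factor diverges. Call two sequences *comparable* if their ratio stays away from $0$ and $\infty$.

If no mode is active, all singular values of $G$ are comparable, and $\pi=1$.

If exactly one mode is active, group the products by their index in that mode. Each group consists of at least $D/p$ comparable values, and the first and last groups cannot both be neutral. Hence $\pi\ge1/p$.

Otherwise, take two active modes of sizes $a$ and $b$, and fix the indices of all other modes. This leaves an $a\times b$ table of products. If some entry $(j,l)$ is neutral, let $J$ index the singular values of the first factor that are comparable to its $j$th. Define $L$ from $l$ in the same way. Both sets are nonempty and proper. No entry of $J\times L^c$ or $J^c\times L$ is neutral. Since $xy\ge x+y-1$ for positive integers, the number of these entries is
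$$|J|(b-|L|)+(a-|J|)|L|\ge a+b-2.\tag{13}$$
If no entry is neutral, there are $ab\ge a+b-2$ nonneutral entries. In either case,
$$2\pi\ge\frac{a+b-2}{ab}=\frac12-\frac12\Big(1-\frac2a\Big)\Big(1-\frac2b\Big)\ge\frac{p+p_2-2}{pp_2}.$$

Thus $\pi\ge(p-1)/p^2$ always, and $\pi\ge1/p$ if $p_2\le p-2$. By (12), these bounds give
$$\frac m{n_0}\ge\frac{p-1}{p^2+p-1}\ge\frac1{p+3}\qquad\text{and}\qquad\frac m{n_0}\ge\frac1{p+1},$$
respectively. Only the sharper bound for square matrices remains.

*Step 5: the critical case for square matrices.* If $\pi\ge1/p$, then (12) gives $m/n_0\ge1/(p+1)>(p-1)/p^2$.

Otherwise both modes are active and $\nu_++\nu_-\le2p-2<p^2$. So a neutral entry exists, equality holds in (13), and every entry of $J^c\times L^c$ is neutral. Equality forces $|J|=|L|\in\{1,p-1\}$. Passing to complements if necessary, assume $|J|=|L|=p-1$.

Rescale $(A,B)$ to $(\lambda A,B/\lambda)$ so that the singular values indexed by $J$ and $L$ are comparable to one. Of the two remaining singular values, one tends to $\infty$ and the other to $0$. After transposing the observations if necessary, the former belongs to $A$. With $\Gamma=B^{-1}$, we have
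$$\sigma_1(A),\ \sigma_1(\Gamma)\to\infty,\qquad\sigma_2(A),\ \sigma_2(\Gamma)=O(1).\tag{14}$$

We claim that every pair $(S,S^*)=(S_i,S_i^*)$ with $i\in N$ satisfies
$$|S|+|S^*|\ge2(p-1).\tag{15}$$
Summing (15) over $N$ gives $2p^2m\ge2(p-1)n_0$, as required.

*Step 6: proof of (15).* Let $S$ meet $c$ columns, and let $S^*$ meet $c^*$ rows. Let $F\subset\mathbb R^p$ consist of the vectors that vanish at the indices of those $c$ columns. For each row $j$, put
$$F_j=\{y\in F:\ e_jy'\Gamma=0\text{ on }S^*\}.$$
For $y\in F_j$, the matrix $\psi=e_jy'\Gamma$ has $G'\psi=A'\psi B=a_jy'$, where $a_j=A'e_j$. So $\psi\in W(G,S,S^*)$, and (11) gives
$$K^{-1}\|a_j\|\,\|y\|\le\|\Gamma'y\|\le K\|a_j\|\,\|y\|,\qquad y\in F_j.\tag{16}$$

Along a subsequence, $\|a_j\|\to\infty$ for some fixed $j$. Let $u$ be the number of cells of $S^*$ in this row. Then
$$\dim F_j\ge p-c-u,\qquad|S^*|\ge c^*+\max(u-1,0).$$
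Every two-dimensional subspace contains a unit vector $y$ with $\|\Gamma'y\|\le\sigma_2(\Gamma)$. By (14) and (16), eventually $\dim F_j\le1$, so $c+u\ge p-1$. If $c^*=p$, this gives
$$|S|+|S^*|\ge c+p+u-1\ge2p-2,$$
which is (15).

Suppose instead that $c^*<p$. We show that
$$|S^*|\ge c^*+p-1-c.\tag{17}$$
This is trivial for $c\ge p-1$, so let $c\le p-2$.

Some row $j_0$ misses $S^*$, and then $F_{j_0}=F$ has dimension at least two. The left inequality in (16) gives $\|a_{j_0}\|\le K\sigma_2(\Gamma)$. The right inequality then gives $\|\Gamma'y\|\le K^2\sigma_2(\Gamma)\|y\|$ on all of $F$. Since $\|a_j\|\to\infty$, (16) eventually forces $F_j=\{0\}$. Hence $u\ge p-c$, which proves (17).

Finally, the relation $\phi=G'\psi$ can be written as $\phi\Gamma=A'\psi$, or equivalently as $\psi'A=\Gamma'\phi'$. Conditions (11) and (14) are therefore unchanged if we exchange $A$ with $\Gamma$, and $S$ with the transpose of $S^*$. By this symmetry, (15) also holds if $c=p$. If $c<p$, the symmetric form of (17) is $|S|\ge c+p-1-c^*$. Adding it to (17) proves (15).

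*Step 7: the location.* We now know that $G$, $G^{-1}$ and $\mathfrak X^*$ are bounded. In (8), column $l$ of $Y_i$ differs from that of $X_i$ for at most $k+pm$ indices. Row $j$ of $g(Y_i)$ differs from that of $X_i^*$ for at most $k+qm$ indices. If $2k+(p+q)m<n$, some index avoids both, so $\hat M$ is bounded. ∎

### Proof of Theorem 5

The upper bounds follow from Theorem 3 and Remark 1, with $k=k^*=0$ and $m^*=m$.

For the lower bound in (a), assume $n\ge p+1$, since otherwise it is trivial. Take $m=\lfloor n/(p+1)\rfloor-1$ and $h=n-m$. Then (3) reduces to $(p+1)(m+1)\le n$, which holds. The lower bounds in (b) and (d) follow from Theorem 4.

For (c), take $m=\lceil n/(p+q)\rceil-1$ and $h=n-m$. Then $pm+q(n-h)<n$, and (3) becomes $(\rho+1)m+\delta<n$. For $p>q$ this is the condition stated in (c). It holds for all large $n$ unless $p=q=2$, because in all other cases $\rho+1<p+q$. For $p=q=2$, Theorem 4 gives the limit $1/4$. ∎

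### Proof of Corollary 1

Let $(k^*,m^*)$ maximize $k^*+m^*$ among the pairs withstood by $T$, and put $h=n-k^*-m^*$. Theorem 3(a), applied to this pair and itself, gives $h>n/2$.

If $T$ withstands $(k,m)$, then $k+m\le n-h$ by maximality, and $k+pm\le h-1$ by Theorem 3(a). Lowering $m$ by one, or $k$ by $p$, therefore yields a pair that satisfies (3). ∎
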